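\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Zc}{\boldsymbol{\zeta}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ropt}{r_{\mathrm{opt}}}
\newcommand{\raff}{r_{\mathrm{aff}}}
\newcommand{\rlmi}{r_{\mathrm{lmi}}}
\newcommand{\bK}{b_{\mathrm{K}}}
\DeclareMathOperator{\Tp}{Tp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Limits of accuracy in setpoint control\\ of bilinear systems from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

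\begin{document}
\maketitle

\begin{abstract}
When the equilibrium input is unknown, a design by Bisoffi, Steeman and De Persis stabilizes a neighborhood of the setpoint for all continuous-time bilinear systems consistent with noisy data.
We determine how small such a neighborhood can be as the noise level $\varepsilon$ tends to zero.
We consider plants with $n$ states and $m<n$ independent inputs, and uniformly exciting data whose noise does not exhaust its bound.
If the linearization is stabilizable, their design is within a factor $7q\sqrt{\kappa}$ of the least radius attainable by any static state feedback (with a convex neighborhood, if $m\ge2$).
Here $q$ measures the quality of the data, $\kappa$ measures the stiffness of the plant, and $n$ and $m$ do not appear.
The order $\sqrt\kappa$ is attained with three states and, in high dimension, no design of an affine law can improve on it.
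If an affine law stabilizes the plant with one zero eigenvalue and all others stable, a radius of order $\varepsilon^{1/\mu}$ is attainable with $\mu\le(2\mathrm{e}n/m)^m$.
For $n\ge9m$ we construct such plants on which no controller does better than this order with $\mu\ge(n/(5m))^m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Noisy data determine a dynamical system only up to a set of candidates, and much of direct data-driven control seeks one controller that works for the whole set \cite{vanwaarde,petersen}.
If the target is a state setpoint whose equilibrium input is unknown, the candidates disagree on where their equilibria are.
For bilinear systems, Bisoffi, Steeman and De Persis \cite{bsd} show that no input makes the setpoint an equilibrium of all candidates, unless the data single out one system.
They then give linear matrix inequalities (LMIs) for an affine control law that stabilizes an ellipsoid around the setpoint, and describe this ellipsoid as ``small''.

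We ask how small it can be.
The design in \cite{bsd} uses an affine law and an ellipsoidal set, and treats the bilinear term as an uncertainty.
To know how far it can be improved, one must compare it with controllers that make none of these choices.
We do so for small noise.
When the linearization is stabilizable, the room for improvement is governed by the separation of time scales in the plant.
When it is not, the bilinear term can make accurate control impossible even for extremely small noise.

\emph{Related literature.}
Stabilization of bilinear systems with a guaranteed basin of attraction is studied in \cite{bilinear2020,strasser,chatzi,xie} and surveyed in \cite{sattar}.
These works give sufficient conditions for stabilizing a given equilibrium.
For linear systems, \cite{invariance} characterizes from noisy data when a linear feedback makes a given polyhedron invariant, \cite{dinh} certifies optimality within a family of invariant ellipsoids, and \cite{he} gives statistical lower bounds on the risk of data-driven designs.
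For small noise, our question leads to the rejection of persistent disturbances, whose link with controlled invariant sets is classical \cite{shamma,blanchini}.
There, it is known that the invariant ellipsoids of \cite{boyd,abedor} can be conservative \cite{venkatesh}, that nonlinear feedback can outperform linear feedback \cite{stoorvogel}, and that peak and $H_\infty$ gains of a linear system differ at most by a factor proportional to its order \cite{boyddoyle}.
We are not aware of an earlier dimension-free comparison between the ellipsoidal design and the best nonlinear feedback, nor of lower bounds on the neighborhood in \cite{bsd}.

\emph{Contribution.}
We work in continuous time, under Assumptions~\ref{ass:plant} and \ref{ass:data} below.
For a stabilizable linearization, we identify the least radius to first order in the noise level, up to a data-quality factor $q$.
The comparison is with all static state feedbacks, and with all neighborhoods if $m=1$ or all convex ones if $m\ge2$.
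We prove that the program of \cite{bsd}, unchanged, loses at most a factor $7q\sqrt\kappa$, where $\kappa$ is the stiffness defined in \eqref{kappa}.
Two examples show that the order $\sqrt\kappa$ is sharp, both for that program and for affine laws in general.
For plants stabilized by an affine law with one zero eigenvalue and all others stable, we show that the worst-case radius is of order $\varepsilon^{1/\mu}$, where $\mu^{1/m}$ is of order $n/m$ for $n\ge9m$.

\emph{Structure.}
Section~\ref{sec:data} sets up the problem and Section~\ref{sec:opt} finds the least radius.
Section~\ref{sec:lmi} bounds the loss of the design in \cite{bsd}, and Section~\ref{sec:examples} gives the two examples.
Section~\ref{sec:critical} treats the case of a zero eigenvalue.

\emph{Notation.}
The Euclidean and $1$-norm of a vector are $|\cdot|$ and $|\cdot|_1$.
The spectral and Frobenius norm of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$.
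We write $\Tp M:=M+M^\top$, $\otimes$ for the Kronecker product, $e_i$ for the $i$-th unit vector, and $\star$ for blocks implied by symmetry.
The projection onto a closed convex set $\mathcal{K}$ is $\pi_{\mathcal K}$, and $V'(x;v)$ is the directional derivative of a convex function $V$.
A centered Gaussian vector $c$ with covariance $X$ satisfies
\begin{equation}
\label{gauss}
\E|c|\ge\sqrt{2/\pi}\,\sqrt{\tr X},
\end{equation}
by Jensen's inequality applied to the absolute values of its coordinates in an eigenbasis of $X$.

\section{Data, problem statement, preliminary bounds}
\label{sec:data}

The plant is the bilinear system
\begin{equation}
\label{sys}
\dot x=A_\star x+B_\star u+C_\star(u\otimes x)+d_\star=Z_\star^\top\nu(x,u),
\end{equation}
with $x\in\real^n$, $u\in\real^m$, $\nu(x,u):=(x,u,u\otimes x,1)$ and unknown $Z_\star^\top:=[A_\star~B_\star~C_\star~d_\star]$.
A setpoint $\bar x$ is given.

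\begin{assumption}
\label{ass:plant}
There is an input $u_\star$, not known to the designer, with $Z_\star^\top\nu(\bar x,u_\star)=0$.
The matrix $\bar B:=B_\star+C_\star(I_m\otimes\bar x)$ has rank $m$, and $1\le m<n$.
\end{assumption}

With $\tilde x:=x-\bar x$, $\tilde u:=u-u_\star$ and $\bar A:=A_\star+C_\star(u_\star\otimes I_n)$, the plant reads
\begin{equation}
\label{sys_tilde}
\dot{\tilde x}=\bar A\tilde x+B(\tilde x)\tilde u,\qquad B(\tilde x):=\bar B+C_\star(I_m\otimes\tilde x).
\end{equation}
Let $p:=n-m$.
We use orthonormal coordinates $\tilde x=(z,y)\in\real^p\times\real^m$ in which
\begin{equation*}
\bar A=\bmat{F&G\\ A_{21}&A_{22}},\qquad \bar B=\bmat{0\\ B_2},
\end{equation*}
with $B_2$ invertible.
The pair $(\bar A,\bar B)$ is stabilizable if and only if $(F,G)$ is.

The data are $T$ samples $(x_i,u_i,\dot x_i)$ from one or several trajectories.
Let $W_0$ have columns $\nu(x_i,u_i)$ and let $X_1$ have columns $\dot x_i$.
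Then $X_1=Z_\star^\top W_0+E_0$, where the noise $E_0$ is only known to satisfy the energy bound $E_0E_0^\top\preceq T\varepsilon^2I$.
The systems consistent with data form the set
\begin{equation*}
\mathcal C:=\{Z\colon\|X_1-Z^\top W_0\|\le\varepsilon\sqrt T\}.
\end{equation*}
We consider a family of datasets indexed by the noise level $\varepsilon>0$, in which $T$, $W_0$ and $E_0$ may depend on $\varepsilon$.

\begin{assumption}
\label{ass:data}
Let $\mb A:=W_0W_0^\top$ and $\nu_\star:=\nu(\bar x,u_\star)$.
For some $\sigma>0$, $\vartheta\in[0,1)$ and $\chi\ge1$ independent of $\varepsilon$,
\begin{equation*}
\mb A\succeq\sigma^2TI,\qquad \|E_0\|\le\vartheta\varepsilon\sqrt T,\qquad T\nu_\star^\top\mb A^{-1}\nu_\star\le\chi^2 .
\end{equation*}
\end{assumption}

The first condition is a uniform version of the rank condition in \cite{bsd}.
The second says that the noise does not exhaust its bound; without such a condition, $\mathcal C$ could be a singleton.
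The third only names a constant, which exists by the first.
It holds with $\chi=1$ if the columns of $W_0$ have mean $\nu_\star$.
Define
\begin{equation*}
\delta_-:=(1-\vartheta)\varepsilon,\qquad\delta_+:=(1+\vartheta)\chi\varepsilon,\qquad q:=\delta_+/\delta_- .
\end{equation*}
For instance, sampling at all the points $(\bar x\pm e_i,u_\star\pm e_j)$ gives $q=(1+\vartheta)/(1-\vartheta)$ for every plant.

We now recall the design in \cite[\S IV]{bsd}.
With $\Zc:=\mb A^{-1}W_0X_1^\top$ and $\mb Q:=T\varepsilon^2I-X_1(I-W_0^\top\mb A^{-1}W_0)X_1^\top$,
\begin{equation}
\label{ellipsoid}
\mathcal C=\{Z\colon(Z-\Zc)^\top\mb A(Z-\Zc)\preceq\mb Q\},\qquad 0\prec\mb Q\preceq T\varepsilon^2I .
\end{equation}
The first step computes the value $\gamma$ and a minimizer $\bar u$ of $\min_{u}\max_{Z\in\mathcal C}|Z^\top\nu(\bar x,u)|^2$.
The second step looks for $P\succ0$, $Y$, positive scalars $\alpha,\tau_\gamma,\lambda,\Lambda$ and $\eta\in(0,1)$ such that
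\begin{subequations}
\label{program}
\begin{gather}
\tau_\gamma\gamma<\alpha\eta,\label{program:a}\\
\bmat{\Tp(\Zc^\top\mathsf M)+\alpha P+\frac{1}{\tau_\gamma}I+\lambda Y^\top Y+\Lambda\mb Q&\star\\ \mathsf N^\top\Zc&-\lambda(I_m\otimes P)}
+\frac1\Lambda\bmat{\mathsf M^\top\\ \mathsf N^\top}\mb A^{-1}\bmat{\mathsf M&\mathsf N}\preceq0,\label{program:b}
\end{gather}
\end{subequations}
where
\begin{equation*}
\mathsf M:=\smat{P\\ Y\\ (I_m\otimes\bar x)Y+(\bar u\otimes I_n)P\\ 0},\qquad
\mathsf N:=\smat{0\\0\\ I_m\otimes P\\0}.
\end{equation*}
This is the program of \cite[Thm.~3]{bsd} after Schur complements.
Its variable $s$ is $-\alpha$, its variable $\tau_\eta$ is eliminated as indicated there, and its free positive margin is absorbed in the strict inequality \eqref{program:a}.
By the proof of that theorem, $u=\bar u+YP^{-1}\tilde x$ makes $\{\tilde x^\top P^{-1}\tilde x\le\eta\}$ asymptotically stable for all $Z\in\mathcal C$, and the basin of attraction contains $\{\tilde x^\top P^{-1}\tilde x\le1\}$.

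More generally, let $k\colon\real^n\to\real^m$ be locally Lipschitz and let $\mathcal S$ be a compact neighborhood of $\bar x$.
We call $(k,\mathcal S)$ a \emph{robust pair} if $\mathcal S$ is locally asymptotically stable for $\dot x=Z^\top\nu(x,k(x))$ for every $Z\in\mathcal C$.
Its \emph{radius} is $\max_{x\in\mathcal S}|x-\bar x|$.
We compare three infima, each equal to $+\infty$ if taken over the empty set:
\begin{itemize}
\item $\rlmi$, the infimum of the radius $\sqrt{\eta\|P\|}$ over the solutions to \eqref{program};
\item $\raff$, the infimum of the radius over robust pairs with $k$ affine;
\item $\ropt$, the infimum of the radius over all robust pairs if $m=1$, and over robust pairs with $\mathcal S$ convex if $m\ge2$.
\end{itemize}
No bound is placed on gains or inputs.
Both $\raff$ and $\ropt$ are at most $\rlmi$.

\begin{problem}
\label{problem}
Determine how fast these radii can vanish as $\varepsilon\to0$, and by how much they can differ.
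\end{problem}

As in \cite{bsd}, the guarantee must hold on all of $\mathcal C$.
Our lower bounds do not concern designs that use further prior knowledge to discard part of $\mathcal C$.
The next lemma collects the properties of $\mathcal C$ that we need.

\begin{lemma}
\label{lemma:data}
Under Assumptions~\ref{ass:plant} and \ref{ass:data}:
(i)~$\|Z-Z_\star\|\le2\varepsilon/\sigma$ for all $Z\in\mathcal C$;
(ii)~$[A_\star~B_\star~C_\star~\,d_\star+\xi]^\top\in\mathcal C$ whenever $|\xi|\le\delta_-$;
(iii)~$\delta_-\le\sqrt\gamma\le\delta_+$ and $|\bar B(\bar u-u_\star)|\le\delta_+$.
\end{lemma}
\begin{proof}
For $Z\in\mathcal C$, the matrix $D:=(Z-Z_\star)^\top W_0$ has norm at most $(1+\vartheta)\varepsilon\sqrt T$, and $(Z-Z_\star)^\top=DW_0^\top\mb A^{-1}$.
This gives (i), and also $|Z^\top\nu_\star|\le\delta_+$, so that $\sqrt\gamma\le\delta_+$.
The system in (ii) has residual $E_0-\xi[1~\cdots~1]$, whose norm is at most $\varepsilon\sqrt T$.
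By (ii), $\sqrt\gamma\ge|\bar B(\bar u-u_\star)|+\delta_-$, which completes (iii).
\end{proof}

\section{Least radius with arbitrary state feedback}
\label{sec:opt}

Call $\rho\ge0$ \emph{admissible} if there is a seminorm $h$ on $\real^p$ such that, for almost all $c\in\real^p$,
\begin{equation}
\label{HJ}
|\nabla h(c)|\le\rho,\qquad c^\top F\nabla h(c)+|c|\le|G^\top c|\sqrt{\rho^2-|\nabla h(c)|^2}.
\end{equation}
Condition \eqref{HJ} holds at $c$ if and only if there is $y(c)\in\real^m$ such that $x(c):=(\nabla h(c),y(c))$ satisfies
\begin{equation}
\label{cert}
|x(c)|\le\rho,\qquad c^\top[F~\,G]\,x(c)\le-|c|.
\end{equation}
Indeed, the best choice is $y(c)=-\sqrt{\rho^2-|\nabla h(c)|^2}\;G^\top c/|G^\top c|$, with $y(c)=0$ if $G^\top c=0$.
With this choice, $x(\cdot)$ is measurable, odd and positively homogeneous of degree zero.
Define
\begin{equation}
\label{kappa}
R:=\inf\{\rho\colon\rho\text{ is admissible}\},\qquad a:=\|[F~\,G]\|,\qquad\kappa:=aR\ \text{ (if $R<\infty$)}.
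\end{equation}
By \eqref{cert}, $a\rho\ge1$ for each admissible $\rho$, so $\kappa\ge1$.
Since $R$ is a time and $a\le\|\bar A\|$ is a rate, $\kappa$ does not depend on the unit of time.
We call it the \emph{stiffness} of the plant.

The next lemma turns a design for the linearization into a robust pair.

\begin{lemma}
\label{lemma:transfer}
Let Assumptions~\ref{ass:plant} and \ref{ass:data} hold.
Let $V$ be a norm on $\real^n$ and let $k_0$ be Lipschitz and positively homogeneous of degree one, with
\begin{equation}
\label{decrease}
V'(x;\bar Ax+\bar Bk_0(x)+w)<0\qquad\text{whenever }V(x)=1,\ |w|\le1 .
\end{equation}
For small $\varepsilon$, the law $u=\bar u+k_0(\tilde x)$ and the set $\{V(\tilde x)\le\delta_+\}$ form a robust pair, whose basin of attraction contains a ball independent of $\varepsilon$.
\end{lemma}
\begin{proof}
By upper semicontinuity and compactness, the left side of \eqref{decrease} is at most some $-\beta<0$.
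By Lemma~\ref{lemma:data}, uniformly over $Z\in\mathcal C$ the closed loop is
\begin{equation*}
\dot{\tilde x}=\bar A\tilde x+\bar Bk_0(\tilde x)+\xi+O\big((\varepsilon+|\tilde x|)|\tilde x|\big),\qquad\xi:=Z^\top\nu(\bar x,\bar u),\quad|\xi|\le\delta_+ .
\end{equation*}
By homogeneity, there is $b>0$ such that, for small $\varepsilon$, $V'(\tilde x;\dot{\tilde x})\le-\beta V(\tilde x)/2$ whenever $\delta_+\le V(\tilde x)\le b$.
The statement follows.
\end{proof}

\begin{theorem}
\label{thm:opt}
Under Assumptions~\ref{ass:plant} and \ref{ass:data},
\begin{equation*}
\liminf_{\varepsilon\to0}\frac{\ropt}{\delta_-}\ge R\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\frac{\ropt}{\delta_+}\le R .
\end{equation*}
\end{theorem}
\begin{proof}
We work in the coordinates of \eqref{sys_tilde} and drop tildes.

\emph{Lower bound.}
Let $(k,\mathcal S)$ be a pair allowed in the definition of $\ropt$, with small radius $r$.
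A stable compact set is forward invariant.
So, by Lemma~\ref{lemma:data}(ii), $\mathcal S$ is forward invariant for $\dot x=\bar Ax+B(x)k(x)+\xi$ whenever $|\xi|\le\delta_-$.
Suppose that $x$ maximizes over $\mathcal S$ a smooth function, whose gradient $g$ at $x$ satisfies $g^\top B(x)=0$.
Then $g^\top\dot x\le0$ for all these $\xi$, that is,
\begin{equation}
\label{normal}
g^\top\bar Ax\le-\delta_-|g|.
\end{equation}

Fix a unit vector $c\in\real^p$.
We claim that \eqref{normal} holds for some $g=(c,0)+O(r)$ and some $x=(z,y)\in\mathcal S$ at which $c^\top z$ is within $O(r^2)$ of its maximum over $\mathcal S$.
Here the constants do not depend on $k$ or $\mathcal S$.

If $m=1$, the vector field $B(\cdot)$ is transversal to $\{y=0\}$ at the origin.
Near the origin there is then a smooth $\varphi$ with $\nabla\varphi^\top B\equiv0$ and $\varphi(z,0)=c^\top z$.
It has $\nabla\varphi(0)=(c,0)$, and a maximizer of $\varphi$ over $\mathcal S$ proves the claim.

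If $\mathcal S$ is convex, split $B(x)$ into its first $p$ rows $B_1(x)$ and last $m$ rows $B_2(x)$.
Set $g(x):=(c,-B_2(x)^{-\top}B_1(x)^\top c)$, so that $g(x)^\top B(x)=0$ and $g(x)=(c,0)+O(|x|)$.
By Brouwer's theorem, $x\mapsto\pi_{\mathcal S}(x+g(x))$ has a fixed point $x\in\mathcal S$.
This point maximizes the linear function $x'\mapsto g(x)^\top x'$ over $\mathcal S$, which proves the claim.

Now take a sequence of pairs with $\varepsilon\to0$ and $r/\delta_-\to\rho<\infty$.
Along a subsequence, $\mathcal S/\delta_-$ converges in the Hausdorff distance to a compact set $\mathcal S_\infty$ in the ball of radius $\rho$.
By the claim, for each unit $c$ some $x_c\in\mathcal S_\infty$ attains $h_0(c):=\max_{(z,y)\in\mathcal S_\infty}c^\top z$ and satisfies $c^\top[F~\,G]x_c\le-1$.
Let $h(c):=(h_0(c)+h_0(-c))/2$, which is a seminorm.
If $h_0$ is differentiable at $c$ and $-c$, then $(x_c-x_{-c})/2$ has first block $\nabla h(c)$ and satisfies \eqref{cert}.
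Hence $\rho$ is admissible and $\rho\ge R$.

\emph{Upper bound.}
Let $\rho$ be admissible and let $\tau>0$ be small.
Let $\Theta$ be a Haar-distributed orthogonal $p\times p$ matrix conditioned on $\|\Theta-I\|\le\tau$.
For unit $c$, define $x_\tau(c)=(z_\tau(c),y_\tau(c))$ by
\begin{equation*}
z_\tau(c):=\E[\Theta\nabla h(\Theta^\top c)]+\tau c,\qquad y_\tau(c):=\E[y(\Theta^\top c)].
\end{equation*}
This map is odd.
It is continuous, because translations are continuous in $L^1$ of the orthogonal group.
By \eqref{cert}, $|x_\tau(c)|\le\rho+\tau$ and $c^\top[F~\,G]x_\tau(c)\le-1+O(\tau)$.
For unit $c'\ne c$, almost surely
\begin{equation*}
c^\top\Theta\nabla h(\Theta^\top c')\le h(\Theta^\top c)=c^\top\Theta\nabla h(\Theta^\top c),
\end{equation*}
so $c^\top z_\tau(c')<c^\top z_\tau(c)$.
Thus $x_\tau(c)$ is the only maximizer of $c^\top z$ over the convex hull $\mathcal K_0$ of the range of $x_\tau$.

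Let $\mathcal K$ be the set of points within distance $\tau$ of $\mathcal K_0$.
It is a symmetric convex body, and its outer unit normal $g(x)=(x-\pi_{\mathcal K_0}(x))/\tau$ is Lipschitz on $\partial\mathcal K$.
If $\bar B^\top g(x)=0$, then $g(x)=(c,0)$ for a unit $c$, and $x=x_\tau(c)+\tau g(x)$.
At such points, $g(x)^\top\bar Ax\le-1+O(\tau)<-1+\sqrt\tau$.
By compactness, for $t$ large enough,
\begin{equation*}
g(x)^\top\bar Ax-t|\bar B^\top g(x)|^2<-1+\sqrt\tau\qquad\forall x\in\partial\mathcal K .
\end{equation*}
Extend $k_0:=-t\bar B^\top g$ from $\partial\mathcal K$ by positive homogeneity, and let $V$ be the norm with unit ball $\mathcal K/(1-\sqrt\tau)$.
Then \eqref{decrease} holds.
Lemma~\ref{lemma:transfer} gives a robust pair with a convex set and radius at most $\delta_+(\rho+2\tau)/(1-\sqrt\tau)$.
Let $\tau\to0$ and $\rho\to R$.
\end{proof}

In particular, $\ropt/\varepsilon\to R$ when $q=1$.

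\section{Radius guaranteed by the LMI design}
\label{sec:lmi}

The feedback in the last proof is nonlinear, and its invariant set is a general convex body.
We pass from it to an affine law and an ellipsoid in two steps, neither of which introduces a factor depending on the dimension.
The first step is a statistical linearization of the map $x(\cdot)$ in \eqref{cert}.
It uses \eqref{gauss} in the same way as the little Grothendieck inequality does \cite{pisier}.

\begin{lemma}
\label{lemma:Hinf}
Let $\rho$ be admissible, $\theta:=1/(3\rho)$ and $F_\theta:=F+\theta I$.
There is $L$ such that $F_\theta+GL$ is Hurwitz and
$\Phi(s):=\smat{I\\ L}(sI-F_\theta-GL)^{-1}$ has $H_\infty$ norm at most $2\rho$.
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the convex cone of matrices $J\in\real^{n\times p}$ whose upper $p\times p$ block is symmetric positive semidefinite.
Set
\begin{equation*}
M(J):=\Tp([F_\theta~\,G]J)+I+\frac{J^\top J}{4\rho^2}.
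\end{equation*}
It suffices to find $J\in\mathcal J$ with $M(J)\prec0$.
Indeed, after a small perturbation $J=\smat{I\\ L}H$ with $H\succ0$, and $M(J)\prec0$ is then the inequality of the bounded real lemma \cite{boyd} for $\Phi$.

Suppose there is no such $J$.
Then the convex set $\{M(J)+S\colon J\in\mathcal J,\ S\succeq0\}$ can be separated from the negative definite cone.
This gives $X\succeq0$ with $\tr X=1$ and $\tr(XM(J))\ge0$ on $\mathcal J$.
Since $\tr M(J)$ is bounded below, moving $X$ slightly towards $I/p$ gives $X\succ0$ with
\begin{equation}
\label{separation}
\tr X=1,\qquad\tr(XM(J))\ge-\tfrac1{10}\quad\forall J\in\mathcal J .
\end{equation}
Let $c$ be centered Gaussian with covariance $X$, and let $J_0:=\E[x(c)c^\top]X^{-1}$.
Differentiating the Gaussian density shows that the upper block of $J_0$ is the Hessian at $v=0$ of the smooth convex function $v\mapsto\E h(c+v)$.
Hence $J_0\in\mathcal J$.
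Moreover, $J_0c$ is the orthogonal projection in $L^2$ of $x(c)$ onto the linear functions of $c$, so
\begin{equation*}
\tr(XJ_0^\top J_0)=\E|J_0c|^2\le\rho^2 .
\end{equation*}
By \eqref{cert}, $\theta\rho=1/3$ and \eqref{gauss},
\begin{equation*}
\tr(X[F_\theta~\,G]J_0)=\E\big[c^\top[F_\theta~\,G]x(c)\big]\le-\tfrac23\E|c|\le-\tfrac23\sqrt{2/\pi}.
\end{equation*}
Therefore $\tr(XM(2J_0))\le2-\frac83\sqrt{2/\pi}<-0.12$, which contradicts \eqref{separation}.
\end{proof}

It follows that $R<\infty$ if and only if $(\bar A,\bar B)$ is stabilizable.
Necessity of stabilizability is contained in Lemma~\ref{lemma:Hinf}.
For sufficiency, take $L$ and $H\succ0$ with $\Tp((F+GL)H)\prec0$; then $h(c)=t\sqrt{c^\top Hc}$ and $y=L\nabla h$ satisfy \eqref{cert} for large $t$ and some $\rho$.

The second step limits the bandwidth of the response $\Phi$ and takes its Gramian as the ellipsoid.
It gives our main result.

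\begin{theorem}
\label{thm:lmi}
Let Assumptions~\ref{ass:plant} and \ref{ass:data} hold and let $(\bar A,\bar B)$ be stabilizable.
For all small $\varepsilon$, \eqref{program} has a solution with radius
\begin{equation*}
\sqrt{\eta\|P\|}\le7\sqrt\kappa\,R\,\delta_+ ,
\end{equation*}
in which $P$ and $Y$, and hence the gain and the guaranteed basin of attraction, do not depend on $\varepsilon$.
Consequently,
\begin{equation*}
\limsup_{\varepsilon\to0}\frac{\rlmi}{\ropt}\le7q\sqrt\kappa .
\end{equation*}
\end{theorem}
\begin{proof}
Take an admissible $\rho$ with $48.7\rho^3<49R^3$, and take $\theta$ and $\Phi$ from Lemma~\ref{lemma:Hinf}.
Then $[sI-F_\theta~~{-G}]\Phi(s)=I$, which is the affine constraint on closed-loop responses used in \cite{sls}.
Define
\begin{equation*}
\Psi(s):=\Big((2a+\theta)\Phi(s)+\smat{I\\0}\Big)\big((s+2a)I-F\big)^{-1}.
\end{equation*}
Since $\|F\|\le a$, the matrix $\Psi$ is stable and strictly proper.
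It satisfies the same constraint:
\begin{equation}
\label{response}
[sI-F_\theta~~{-G}]\Psi(s)=\big((2a+\theta)I+sI-F_\theta\big)\big((s+2a)I-F\big)^{-1}=I .
\end{equation}
By $a\rho\ge1$, we have $(2a+\theta)2\rho+1=4a\rho+\frac53\le\frac{17}3a\rho$.
Hence, for real $\omega$,
\begin{equation*}
\|\Psi(\mathrm i\omega)\|\le\frac{17a\rho}{3}\cdot\frac{2}{|\mathrm i\omega+2a|}.
\end{equation*}
Let $\psi$ be the impulse response of $\Psi$ and let $\Pi:=\int_0^\infty\psi\psi^\top dt$.
Parseval's identity gives $\|\Pi\|\le(17/3)^2a\rho^2$.
By \eqref{response}, the upper block $\psi_z$ of $\psi$ satisfies $\dot\psi_z=[F_\theta~\,G]\psi$ and $\psi_z(0)=I$.
Integrating the derivative of $\psi_z\psi_z^\top$ shows that the upper left $p\times p$ block of $\Tp((\bar A+\theta I)\Pi)$ equals $-I$.

Set $\alpha:=2\theta$ and $P_0:=(1.01\,\Pi+\tau I)/\alpha\succ0$.
For small $\tau>0$,
\begin{equation}
\label{P0}
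\|P_0\|\le48.7\,a\rho^3<49\,\kappa R^2 ,
\end{equation}
and the upper left block of $\Tp(\bar AP_0)+\alpha P_0+I/\alpha$ is negative definite.
As $B_2$ is invertible, $Y_0:=-t\bar B^\top$ with $t$ large gives
\begin{equation*}
D_0:=\Tp(\bar AP_0+\bar BY_0)+\alpha P_0+I/\alpha\prec0 .
\end{equation*}
Choose first $\lambda$ large and then $b>0$ small, so that
\begin{equation}
\label{limit}
\bmat{D_0+b\lambda Y_0^\top Y_0&\star\\ (I_m\otimes P_0)C_\star^\top&-\lambda(I_m\otimes P_0)}\prec0 .
\end{equation}
In \eqref{program}, take $P=bP_0$, $Y=bY_0$, $\tau_\gamma=\alpha/b$ and $\Lambda=1/(T\varepsilon)$.
Then $\Lambda\mb Q\preceq\varepsilon I$ and $\mb A^{-1}/\Lambda\preceq\varepsilon\sigma^{-2}I$, while $\Zc\to Z_\star$ and $\bar u\to u_\star$ by Lemma~\ref{lemma:data}.
So the left side of \eqref{program:b}, divided by $b$, tends to the matrix in \eqref{limit}, and \eqref{program:b} holds for small $\varepsilon$.
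Condition \eqref{program:a} reads $\eta>\gamma/b$, which allows $\eta<1$ for small $\varepsilon$.
As $\eta$ decreases to $\gamma/b$, the radius tends to $\sqrt{\gamma\|P_0\|}$.
The first claim follows from \eqref{P0} and $\sqrt\gamma\le\delta_+$, and the second from Theorem~\ref{thm:opt}.
\end{proof}

\begin{remark}[Comparison with \cite{bsd}]
Lemma~2 of \cite{bsd} excludes a common equilibrium but gives no bound on the radius, and Theorem~3 there assumes that \eqref{program} is feasible.
Theorems~\ref{thm:opt} and \ref{thm:lmi} supply the bound and a converse.
Under Assumptions~\ref{ass:plant} and \ref{ass:data}, if $\ropt=O(\varepsilon)$, then \eqref{program} is feasible for small $\varepsilon$ and $\rlmi=O(\varepsilon)$.
How small $\varepsilon$ must be, and how large the basin is, depend on the plant and are not optimized here.
\end{remark}

\section{Examples attaining the bound}
\label{sec:examples}

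We show that each of the two restrictions in \eqref{program}, to ellipsoids and to affine laws, can alone cost the order $\sqrt\kappa$.
We begin with ellipsoids.

\begin{theorem}
\label{thm:ex1}
For $N\ge2$, let $\bar x=0$ and consider the plant
\begin{equation*}
\dot x_1=-x_1+x_2,\qquad\dot x_2=Nx_2+x_3,\qquad\dot x_3=(1+x_1)u .
\end{equation*}
Its linearization is controllable and $\kappa\le12N$.
Under Assumption~\ref{ass:data} and for small $\varepsilon$,
\begin{equation*}
\ropt\le\raff\le6\,\delta_+\qquad\text{and}\qquad\rlmi\ge\sqrt{N/2}\;\delta_- .
\end{equation*}
\end{theorem}
\begin{proof}
Here $u_\star=0$ and $[F~\,G]=\smat{-1&1&0\\0&N&1}$, so controllability is immediate and $a\le2N$.
The choice $h(c)=3|c_1|+2|c_2|/N$ and $y(c)=-4\operatorname{sign}c_2$ satisfies \eqref{cert} with $\rho=6$.
Hence $\kappa\le12N$.

Let $v:=x_3+2Nx_2$, $k_0(x):=-20Nv$ and $V(x):=\max\{|x_1|/3,\,N|x_2|/2,\,2|v|\}$.
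Along $\dot x=\bar Ax+\bar Bk_0(x)+w$ we have $\dot x_2=-Nx_2+v+w_2$.
For $V(x)=1$ and $|w|\le1$:
\begin{itemize}
\item if $|x_1|=3$, the derivative of $|x_1|$ is at most $-3+1+1<0$;
\item if $N|x_2|=2$, the derivative of $|x_2|$ is at most $-2+\frac12+1<0$;
\item if $|v|=\frac12$, the derivative of $|v|$ is at most $-10N+1+7N<0$.
\end{itemize}
So \eqref{decrease} holds.
On the unit ball of $V$ we have $|x|^2\le9+1+4.5^2<36$, and Lemma~\ref{lemma:transfer} gives $\raff\le6\delta_+$.

Now take any solution to \eqref{program}.
By \eqref{ellipsoid}, $\Tp((Z_\star-\Zc)^\top\mathsf M)\preceq\Lambda\mb Q+\mathsf M^\top\mb A^{-1}\mathsf M/\Lambda$.
The upper left block of \eqref{program:b} then implies
\begin{equation*}
\Tp(Z_\star^\top\mathsf M)+\alpha P+I/\tau_\gamma\preceq0 .
\end{equation*}
The first two rows of $Z_\star^\top\mathsf M$ are $[F~\,G]P$.
With $S:=\eta P/\gamma$ and \eqref{program:a}, the first two diagonal entries give
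\begin{align*}
(\alpha-2)S_{11}+1/\alpha&\le-2S_{12}\le2\sqrt{S_{11}S_{22}},\\
2NS_{22}+1/\alpha&\le-2S_{23}\le2\sqrt{S_{22}S_{33}} .
\end{align*}
The second line yields both $S_{33}\ge2N/\alpha$ and $S_{33}\ge N^2S_{22}$.
If $\alpha\le4$, then $S_{33}\ge N/2$.
If $\alpha>4$, the first line yields $S_{22}\ge(\alpha-2)/\alpha>1/2$, and again $S_{33}\ge N/2$.
Thus $\eta\|P\|\ge\gamma N/2\ge\delta_-^2N/2$.
\end{proof}

The second example rests on the following classical result.

\begin{fact}[Kashin \cite{kashin}]
\label{fact:kashin}
There is an absolute constant $\bK>0$ such that, for every even $m$, some subspace $\mathcal U\subset\real^m$ of dimension $m/2$ satisfies $|v|_1\ge\bK\sqrt m\,|v|$ for all $v\in\mathcal U$.
\end{fact}

\begin{theorem}
\label{thm:ex2}
For every integer $N\ge1$ there is a plant satisfying Assumption~\ref{ass:plant}, with $m=4N$, $n=4N(N+1)$, $C_\star=0$, controllable linearization and $\kappa\le13N/\bK$, such that under Assumption~\ref{ass:data} and for small $\varepsilon$,
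\begin{equation*}
\ropt\le2\delta_+/\bK\qquad\text{and}\qquad\raff\ge\sqrt{2N/\pi}\;\delta_- .
\end{equation*}
\end{theorem}
\begin{proof}
\emph{The plant.}
Take $\mathcal U\subset\real^m$ from Fact~\ref{fact:kashin}.
Identify $\real^p$, with $p=4N^2$, isometrically with the subspace of $L^2([0,1];\real^m)$ spanned by the $1$-periodic functions $v\cos2\pi jt$ and $v\sin2\pi jt$, where $v\in\mathcal U$ and $1\le j\le N$.
For an element $c$ with component functions $c_1,\dots,c_m$, define
\begin{equation*}
F^\top c:=\frac{dc}{dt},\qquad G^\top c:=\big(c_i(i/m)\big)_{i=1}^m .
\end{equation*}
The plant is $\dot z=Fz+Gy$, $\dot y=u$, with $\bar x=0$.
The matrix $F$ is skew-symmetric, $\|F\|=2\pi N$, and $G^\top e^{F^\top t}c=(c_i(t+i/m))_{i=1}^m$.
The $1$-periodic function $f_c(t):=|G^\top e^{F^\top t}c|$ satisfies
\begin{equation}
\label{L1L2}
\int_0^1f_c(t)^2dt=|c|^2,\qquad\int_0^1f_c(t)\,dt\ge\bK|c| .
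\end{equation}
The identity is immediate.
For the inequality, take indices modulo $m$.
The triangle inequality and Fact~\ref{fact:kashin} give, for each $t$,
\begin{align*}
\frac1m\sum_{l=1}^mf_c\big(t+\tfrac lm\big)
&=\frac1m\sum_{l=1}^m\Big(\sum_{j=1}^m c_{j-l}\big(t+\tfrac jm\big)^2\Big)^{1/2}
\ge\frac1m\Big(\sum_{j=1}^m\big|c\big(t+\tfrac jm\big)\big|_1^2\Big)^{1/2}\\
&\ge\bK\Big(\frac1m\sum_{j=1}^m\big|c\big(t+\tfrac jm\big)\big|^2\Big)^{1/2}=\bK|c| .
\end{align*}
The last step holds because $|c(t)|^2$ is a trigonometric polynomial of degree at most $2N<m$.
Integration in $t$ proves \eqref{L1L2}.
The identity in \eqref{L1L2} implies controllability and, by summing over an orthonormal basis, $\|G\|_F^2=p$.
Hence $a\le2\pi N+2N\le9N$.

\emph{Arbitrary laws.}
Let $h(c):=\bK^{-1}\int_0^1tf_c(t)\,dt$.
This is a seminorm with $h(c)\le|c|/\bK$.
Where it is differentiable,
\begin{equation*}
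c^\top F\nabla h(c)=\frac{d}{ds}h(e^{F^\top s}c)\Big|_{s=0}=\frac1{\bK}\Big(f_c(1)-\int_0^1f_c(t)\,dt\Big)\le\frac{|G^\top c|}{\bK}-|c| .
\end{equation*}
So \eqref{HJ} holds with $\rho=\sqrt2/\bK$.
This gives the bound on $\kappa$ and, by Theorem~\ref{thm:opt}, the bound on $\ropt$.

\emph{Affine laws.}
Take a robust pair of radius $r$ whose law is affine with gain $K$, and let $A_K:=\bar A+\bar BK$.
By Lemma~\ref{lemma:data}(ii), $\mathcal S$ is forward invariant under every constant additive term $\xi$ with $|\xi|\le\delta_-$, and hence under every piecewise constant one.
Two solutions from the same point of $\mathcal S$, driven by $\xi(\cdot)$ and $-\xi(\cdot)$, stay within $2r$ of each other.
Taking the supremum over $\xi(\cdot)$ gives
\begin{equation}
\label{peak}
\delta_-\int_0^\infty|e^{A_K^\top t}v|\,dt\le r|v|\qquad\forall v\in\real^n .
\end{equation}
In particular, $A_K$ is Hurwitz.
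Write $e^{A_Kt}\smat{I_p\\0}=\smat{\psi_z(t)\\ \psi_y(t)}$.
Since $\frac d{dt}(e^{-Ft}\psi_z)=e^{-Ft}G\psi_y$ and $e^{-Ft}$ is orthogonal, we have $-I_p=\int_0^\infty e^{-Ft}G\psi_y\,dt$.
Taking traces, $p\le\sqrt p\int_0^\infty\|\psi_y\|_F\,dt$.
Finally, average \eqref{peak} over $v=(0,v')$ with $v'$ standard Gaussian in $\real^m$, and use \eqref{gauss}:
\begin{equation*}
r\sqrt m\ge\delta_-\sqrt{2/\pi}\int_0^\infty\|\psi_y\|_F\,dt\ge\delta_-\sqrt{2p/\pi}.
\end{equation*}
Since $p/m=N$, the proof is complete.
\end{proof}

By Theorem~\ref{thm:ex1}, replacing the ellipsoid of \cite{bsd} with a polytope can gain the full order $\sqrt\kappa$ on a particular plant.
By Theorem~\ref{thm:ex2}, no method that returns an affine law, whatever set it uses, has a dimension-free guarantee of smaller order in $\kappa$ than the one Theorem~\ref{thm:lmi} gives for \eqref{program}.

\section{Least radius with a zero eigenvalue}
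\label{sec:critical}

If the linearization is not stabilizable, Theorem~\ref{thm:opt} gives $\ropt/\varepsilon\to\infty$.
An affine law may nevertheless stabilize the plant through the bilinear term.
We treat the simplest such case.
Call the plant \emph{critically stabilizable} if some law $\tilde u=K\tilde x$ makes the origin of \eqref{sys_tilde} locally asymptotically stable, while $\bar A+\bar BK$ has one zero eigenvalue and $n-1$ eigenvalues with negative real part.
We use two classical results.

\begin{fact}[Lyapunov, see \cite{malkin}]
\label{fact:lyapunov}
Consider $\dot s=f_1(s,v)$, $\dot v=Hv+h_0s+f_2(s,v)$, where $s$ is scalar, $H$ is Hurwitz, and $f_1,f_2$ are analytic without constant or linear terms.
Let $v=\psi(s)$ be the local solution of $Hv+h_0s+f_2(s,v)=0$.
The origin is asymptotically stable if and only if $f_1(s,\psi(s))=-\beta s^\mu+O(|s|^{\mu+1})$ with $\beta>0$ and $\mu$ odd.
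\end{fact}

\begin{fact}[Multihomogeneous B\'ezout bound \cite{morgan}]
\label{fact:bezout}
A system of $n+m$ polynomial equations in $(x,u)\in\mathbb C^n\times\mathbb C^m$, each of degree at most one in $x$ and at most one in $u$, has at most $\binom{n+m}{m}$ isolated solutions, counted with multiplicity.
\end{fact}

\begin{theorem}
\label{thm:critical}
Let Assumption~\ref{ass:data} hold.
\begin{enumerate}
\item[(i)] For every critically stabilizable plant satisfying Assumption~\ref{ass:plant}, $\raff=O(\varepsilon^{1/\mu})$ as $\varepsilon\to0$, for some integer $\mu\le\binom{n+m}m\le(2\mathrm{e}n/m)^m$.
\item[(ii)] Let $n\ge9m$, let $\ell$ be the largest odd integer not exceeding $n/(3m)$, and let $\mu:=\ell^m\ge(n/(5m))^m$.
There is a critically stabilizable plant satisfying Assumption~\ref{ass:plant} with the following property.
For every $\varepsilon>0$, $\mathcal C$ contains a system all of whose solutions, under any locally integrable input, satisfy
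\begin{equation}
\label{floor}
\limsup_{t\to\infty}|x(t)-\bar x|\ge\min\Big\{\tfrac19,\ \tfrac12\delta_-^{1/\mu}\Big\}.
\end{equation}
In particular, every robust pair has at least this radius.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A linear change of coordinates puts the closed loop of the plant in the form of Fact~\ref{fact:lyapunov}, which gives $\beta$ and $\mu$.
Consider the equations $\bar A\tilde x+B(\tilde x)\tilde u=0$ and $\tilde u=K\tilde x$.
Eliminating $\tilde u$ and $v$ reduces them near the origin to $f_1(s,\psi(s))=0$.
So the origin is an isolated complex solution of multiplicity $\mu$, and Fact~\ref{fact:bezout} bounds $\mu$.

Apply $u=\bar u+K\tilde x$ to any $Z\in\mathcal C$, and let $\tilde v:=v-\psi(s)$.
By Lemma~\ref{lemma:data}, near the origin,
\begin{equation*}
\dot s=-\beta s^\mu+o(|s|^\mu+|\tilde v|)+O(\varepsilon),\qquad
\dot{\tilde v}=H\tilde v+o(|\tilde v|)+O(|s|^\mu)+O(\varepsilon).
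\end{equation*}
Here $o(\cdot)$ refers to $(s,\tilde v)\to0$, and only the terms $O(\varepsilon)$ depend on $Z$ and $\varepsilon$.
Let $|\cdot|_H$ be a quadratic norm that decays exponentially along $\dot v=Hv$, and let $V:=\max\{|s|^\mu,\tau|\tilde v|_H\}$.
Choose first $\tau>0$ and then $b>0$ small.
Then there is $\beta'>0$ such that, on $\{0<V\le b\}$, the derivative of $|s|$ is at most $-\beta'V+O(\varepsilon)$ where $V=|s|^\mu$, and the same bound holds for the derivative of $|\tilde v|_H$ where $V=\tau|\tilde v|_H$.
So, for a large constant $b'$ and small $\varepsilon$, $V$ decreases at a rate bounded away from zero on $\{b'\varepsilon\le V\le b\}$.
The set $\{V\le b'\varepsilon\}$ is therefore asymptotically stable for all $Z\in\mathcal C$, and its radius is $O(\varepsilon^{1/\mu})$.

(ii) Since $\ell\ge3$, we have $n/(3m)<\ell+2\le5\ell/3$, which gives the bound on $\mu$.
We combine a chain of powers, familiar from examples on \L ojasiewicz exponents \cite{kollar}, with the bilinear realization of polynomial outputs by monomials \cite{rugh}.
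For $y\in\real^m$, let
\begin{equation*}
\phi(y):=y_m^\ell+\sum_{i=1}^{m-1}(y_{i+1}-y_i^\ell)^2=\sum_j\phi_jy^j ,
\end{equation*}
where $j$ runs over multi-indices.

\emph{The plant.}
Let $\mathcal M$ be the set of $j\neq0$ such that $y^j$ divides a monomial of $\phi$.
It has $3\ell(m-1)+\ell<n$ elements.
The states are $s$ and $w_j$ for $j\in\mathcal M$.
With $w_0:=1$, let
\begin{equation}
\label{lifted}
\dot s=\sum_j\phi_jw_j,\qquad\dot w_j=-|j|_1w_j+\sum_{i\colon j_i>0}j_i\,u_i\,w_{j-e_i}.
\end{equation}
Add decoupled states with dynamics $\dot x_i=-x_i$ to reach dimension $n$.
This plant is bilinear and satisfies Assumption~\ref{ass:plant} with $\bar x=0$ and $u_\star=0$.

Write $y_i:=w_{e_i}$, so that $\dot y=-y+u$.
Define $v_j$ by the mutually inverse relations
\begin{equation}
\label{moments}
v_j=\sum_{l\le j}\binom jl(-y)^{j-l}w_l,\qquad w_j=\sum_{l\le j}\binom jl y^{j-l}v_l .
\end{equation}
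Then $v_0=1$ and $v_{e_i}=0$.
For every input,
\begin{equation}
\label{decay}
\dot v_j=-|j|_1v_j .
\end{equation}
To check this, put $w(\omega):=\sum_jw_j\omega^j/j!$, define $v(\omega)$ likewise, and discard monomials with $j\notin\mathcal M\cup\{0\}$.
Then \eqref{lifted} and \eqref{moments} read $\dot w=-\omega^\top\nabla_\omega w+(u^\top\omega)w$ and $v=e^{-y^\top\omega}w$.
These give $\dot v=-\omega^\top\nabla_\omega v$, which is \eqref{decay}.

\emph{Critical stabilizability.}
Take the linear law $u_1=-s$ and $u_{i+1}=w_{\ell e_i}$ for $i<m$.
Order the states as the $w_j$ with $|j|_1\ge2$, then $s$, then $y$.
The Jacobian is then triangular, with one zero diagonal entry and all others negative.
By \eqref{decay}, the closed loop is a cascade driven by the exponentially stable variables $v_j$, $|j|_1\ge2$.
So it suffices to prove local asymptotic stability when these vanish, that is, for
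\begin{equation*}
\dot s=\phi(y),\qquad\dot y_1=-y_1-s,\qquad\dot y_{i+1}=-y_{i+1}+y_i^\ell .
\end{equation*}
Solving $\dot y=0$ gives $y_i=-s^{\ell^{i-1}}$ and $\phi(y)=-s^\mu$.
As $\mu$ is odd, Fact~\ref{fact:lyapunov} applies.

\emph{The bound \eqref{floor}.}
We first show that
\begin{equation}
\label{phi}
\phi(y)\ge-(2r)^\mu\qquad\text{whenever }|y|\le r\le\tfrac19 .
\end{equation}
If $|y_m|\le2r^{\ell^{m-1}}$, then $\phi(y)\ge-2^\ell r^\mu\ge-(2r)^\mu$.
Otherwise $m\ge2$, and we let $\Delta:=\max_i|y_{i+1}-y_i^\ell|$.
The map $t\mapsto t^\ell$ is $\frac13$-Lipschitz on $[-\frac19,\frac19]$, so by induction $|y_m-y_1^{\ell^{m-1}}|\le\frac32\Delta$.
The left side is at least $|y_m|/2$, hence $\Delta\ge|y_m|/3$ and $\phi(y)\ge y_m^2/9-|y_m|^3\ge0$.
This proves \eqref{phi}.

By Lemma~\ref{lemma:data}(ii), adding $\delta_-$ to the right side of the equation for $s$ gives a system in $\mathcal C$, for which \eqref{decay} still holds.
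Suppose that one of its solutions eventually satisfies $|x(t)|\le r$, with $r$ less than the right side of \eqref{floor}.
By \eqref{moments} and \eqref{decay}, $w_j-y^j\to0$ for all $j\in\mathcal M$.
By \eqref{phi}, $\liminf_{t\to\infty}\dot s\ge\delta_--(2r)^\mu>0$.
So $s$ is unbounded, which is a contradiction.
\end{proof}

Since \eqref{floor} holds for every input signal, it also applies to dynamic, adaptive and time-varying controllers.
For $n=9m$, a radius of $0.1$ requires $\delta_-\le5^{-3^m}$, which is doubly exponentially small in $n$.
Already for $m=4$, this is below $10^{-56}$.

\section{Conclusion}

We have bounded the size of the neighborhood of a setpoint that can be stabilized for all continuous-time bilinear systems consistent with data, for small noise and under Assumptions~\ref{ass:plant} and \ref{ass:data}.
With a stabilizable linearization, static feedback can improve on the design of \cite{bsd} by at most a factor $7q\sqrt\kappa$, where the neighborhood is taken convex if $m\ge2$, and the order $\sqrt\kappa$ is attained.
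For critically stabilizable plants, the radius vanishes as a power of the noise level, and the exponent can be exponentially small in the dimension for every controller.
We leave open the comparison with nonconvex neighborhoods for several inputs, upper bounds with more than one critical eigenvalue, and the discrete-time case.

\end{document}
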